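# The least conservativeness of linear decision rules for robust norm constraints over symmetric polytopes

Claude

*Autonomous unpublished manuscript*

Linear decision rules in a dual reformulation give a tractable conservative approximation of constraints that are convex in the uncertain parameters. We determine how tight this approximation can be for norm constraints when the norm and the uncertainty set are chosen in its favor. For every norm on $\mathbb R^n$ and every centrally symmetric $n$-dimensional polytope given by $\exp(n^{o(1)})$ inequalities, there are data for which it overestimates the worst case by a factor at least $n^{\gamma-o(1)}$, where $\gamma=(11+\sqrt2)/34\approx0.3651$. This exponent is optimal: we construct a conic quadratic representable norm and a polytope with $2n^3$ inequalities for which the factor is at most $n^\gamma$, up to logarithms. The example also answers negatively a question of Aubrun, Lami, Palazuelos, Szarek and Winter on tensor norms, and yields $n$-dimensional normed spaces at weak Banach–Mazur distance at least $n^{0.634}$ for large $n$.

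*Key words*: robust optimization, linear decision rules, tensor norms, random polytopes

## 1. Introduction

### 1.1. Problem Formulation

We study the constraint
$$f(A\zeta+b)\le\tau\qquad\forall\zeta\in U=\{\zeta\in\mathbb R^L_+\mid D\zeta=d\},\tag{1}$$
where $f$ is a norm on $\mathbb R^p$. In applications $A$, $b$ and $\tau$ depend on the decisions; here they are data. We call $U$ *symmetric* if it is bounded and centrally symmetric about a point $\bar\zeta>0$.

Theorem 2 of Roos et al., applied to $f-\tau$, states that (1) holds if there are $u$ and $V$ with
$$d^\top u+f(V^\top d+b)\le\tau,\qquad f(A_i-V^\top D_i)\le D_i^\top u,\quad i=1,\dots,L,\tag{2}$$
where $A_i$ and $D_i$ are columns. Their additional variable $r$ drops out when $u-\tau r$ is renamed $u$.

Let $v(A,b)$ and $\bar v(A,b)$ be the least $\tau$ allowed by (1) and (2), respectively. The *conservativeness factor* is
$$\Gamma(f,U)=\sup\{\bar v(A,b)/v(A,b)\mid v(A,b)>0\}.$$
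For the Euclidean norm and a box in dimension $n$, it is of order $\sqrt n$. A modeler has some freedom in choosing $f$ and $U$, so we ask how small $\Gamma$ can be in a given dimension. Since (2) has $L+1$ constraints, only polytopes with moderately many inequalities are of interest.

### 1.2. Literature

The approximation of Roos et al. extends those of Bertsimas and Sim (2006), Gorissen and den Hertog (2013) and Zhen et al. (2022), and they assess its quality numerically. Leclère (2026) characterizes when affine recourse is always exact in two-stage linear problems and connects this to tensor products of cones. Our question concerns the size of the loss.

Section 2 shows that $\Gamma$ is, within a factor 4, the largest ratio of a projective to an injective tensor norm. Aubrun et al. (2020) study the infimum $r(n,m)$ of this ratio over all pairs of normed spaces of dimensions $n$ and $m$. Up to logarithms, they prove $r(n,n)\ge n^{1/6}$ and $r(n,m)\ge\min\{n,m\}^{1/8}$. They also show $r(n,n)\le\sqrt n$ and ask whether $1/2$ is the true exponent. Núñez-Alarcón et al. (2026) treat classical sequence spaces.

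That question is tied to the weak Banach–Mazur distance of Tomczak-Jaegermann (1984), whose largest value has been conjectured to be of order $\sqrt n$ (see Aubrun et al. 2020). Upper bounds appear in Rudelson (1995) and in arXiv:2612.29729. Lassak and Szarek (2026) survey the problem.

Several of our tools are borrowed. Contact points and Pisier's inequality are standard in this area. Finding a copy of $\ell_1^k$ with $k\approx\sqrt n$ in a space whose ball has few vertices is a classical idea (compare Figiel and Johnson 1980), which our Lemma 1 extends to blocks. Lemma 2 uses sample compression (Littlestone and Warmuth 1986). The example uses random polytopes in the manner of Gluskin (1981) and random kernels in the manner of Kashin (1977).

### 1.3. Contributions

Let $\gamma=(11+\sqrt2)/34$.

- We prove $\Gamma(f,U)\ge n^{\gamma-o(1)}$ for every norm $f$ and symmetric $U$ with $p\ge n$, $\dim U\ge n$ and $\log(Lp)=n^{o(1)}$.
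- We construct a pair with $p=\dim U=n$ and $L=2n^3$ for which $\Gamma(f,U)\le n^\gamma(\log n)^{O(1)}$.
- We deduce that both square-root statements of Section 1.2 are false.

### 1.4. Paper organization and notation

Section 2 reformulates $\Gamma$ and states the lower bound. Section 3 gives the example. Appendix A lists known tools, and Appendices B and C prove the two main theorems.

**Notation.** We write $R=\sqrt n$ and $[n]=\{1,\dots,n\}$. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$, and $|\cdot|_1$, $|\cdot|_\infty$ have their usual meaning. A normed space $X$ has unit ball $B_X$ and dual norm $\|\cdot\|_*$. For a random element $Z$ of a normed space, $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. The letters $g$ and $\varepsilon$ denote standard Gaussian and uniform sign vectors. Finally, $a\lesssim b$ means $a\le C(\log(Lp))^Cb$ for an absolute constant $C$.

## 2. The Conservativeness Factor

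### 2.1. Reformulation to a Trace Problem

For finite-dimensional normed spaces $X$ and $Y$, define
$$\rho(X,Y)=\max\{\operatorname{tr}(ST)\mid \|T:X\to Y\|\le1,\ \|S:Y\to X\|\le1\}.$$
By trace duality, this is the largest ratio of the projective to the injective norm on $X^*\otimes Y$.

**THEOREM 1.** *Let $f$ be a norm and let $U$ be symmetric, of positive dimension. Equip $\ker D$ with the unit ball $U-\bar\zeta$, let $X$ be its dual, and let $Y$ be the dual of $(\mathbb R^p,f)$. Then $B_X$ has at most $2L$ vertices, and*
$$\rho(X,Y)\le\Gamma(f,U)\le4\rho(X,Y).$$

*Proof.* By symmetry, $U-\bar\zeta=\{\xi\in\ker D\mid|\xi_i|\le\bar\zeta_i\ \forall i\}$, which gives the vertex count.

The matrices $A-V^\top D$ are exactly the matrices $[y_1\cdots y_L]$ that agree with $A$ on $\ker D$. Eliminating $u$ by LP duality gives
$$\bar v(A,b)=\min\Big\{f\Big(A\bar\zeta+b-\sum_i\bar\zeta_iy_i\Big)+\max_{\zeta\in U}\sum_i\zeta_if(y_i)\Big\},$$
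with the minimum over those matrices. Let $\nu(A)$ be the minimum of $\sum_i\bar\zeta_if(y_i)$ over the same set. Since $\bar\zeta\in U$ and $\zeta\le2\bar\zeta$ on $U$,
$$\nu(A)\le\bar v(A,b)\le f(A\bar\zeta+b)+3\nu(A).$$

The norm dual to $\nu$ is the operator norm of maps $(\mathbb R^p,f)\to\ker D$. Taking adjoints gives $\rho(X,Y)=\max\nu(A)/\|A\|\ge1$, where $\|A\|$ is the operator norm on $\ker D$. Finally, $v(A,b)\ge\max\{\|A\|,f(A\bar\zeta+b)\}$ and $v(A,-A\bar\zeta)=\|A\|$. Both inequalities follow. □

### 2.2. Lower Bound

**THEOREM 2.** *Let $n\to\infty$. For each $n$, let $f$ be a norm on $\mathbb R^p$ and let $U\subseteq\mathbb R^L_+$ be symmetric, with $p\ge n$, $\dim U\ge n$ and $\log(Lp)=n^{o(1)}$. Then*
$$\Gamma(f,U)\ge\rho(X,Y)\ge n^{\gamma-o(1)},\qquad\gamma=\frac{11+\sqrt2}{34}.$$

The proof is in Appendix B. It shares the following constants and functions with the example:
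$$\alpha=\frac2{6+\sqrt2},\qquad\lambda(\mu)=\alpha-\Big(1-\frac1{\sqrt2}\Big)(1-\mu),\qquad\sigma(\mu)=2\lambda(\mu)+4\alpha-\mu.$$
We have $n^\gamma=R^{1-\alpha}$ and $7/26<\alpha<5/18$.

Since $\sigma(\mu)=6\alpha-1+(\sqrt2-1)(1-\mu)$, the map $\sigma$ is a contraction of $\mathcal M=[6\alpha-1,1]$ into itself. The equation $2-6\alpha=\sqrt2\alpha$ gives $1-\sigma(\mu)=\sqrt2\lambda(\mu)$, and hence
$$\lambda(\sigma(\mu))=\sigma(\mu)+\lambda(\mu)+\alpha-1.\tag{3}$$
Checking the endpoints of $\mathcal M$ shows that, for $\mu\in\mathcal M$,
$$8\alpha-2\le\lambda(\mu)\le\alpha,\qquad\mu/4\le\lambda(\mu)\le\mu/2+1-4\alpha.\tag{4}$$

Informally, if $\rho$ is as small as $R^{1-\alpha}$, then projections of $B_Y$ of dimension $R^\mu$ and Gaussian width $R^{\lambda(\mu)}$ force further such projections at dimension $R^{\sigma(\mu)}$. The value of $\alpha$ is the one at which this process stays on the line $\lambda$.

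The lower bound extends beyond norms. Let $\varphi$ be even, closed and convex, with $\varphi(0)=-1$, and suppose $\{\varphi\le0\}$ is the unit ball of a norm $f$. Convexity gives $\varphi\ge f-2$, so feasibility of the approximation of Roos et al. for $\varphi$ implies $\bar v\le2$. Choose $A$ with $\nu(A)=3$ and $\|A\|=3/\rho$, and take $b=-A\bar\zeta$. The approximation is then infeasible, although $\varphi(A\zeta+b)\le0$ holds on $U$ enlarged about $\bar\zeta$ by the factor $\rho/3$.

## 3. An Example Attaining the Bound

Let $n$ be large, $N=n^3$ and $m=\lceil\log n\rceil$. Split $\mathbb R^n$ into three blocks of sizes $n_1,n_2,n_3$, where
$$n_2=\lceil R^{6\alpha}\rceil,\qquad n_3=\lceil R^{2-2\alpha}\rceil,\qquad n_1=n-n_2-n_3\ge n/2.$$
A *sign matrix* with $k$ rows has independent entries, uniform on $\{\pm k^{-1/2}\}$. Take independent sign matrices with $N$ columns: $[x_1\cdots x_N]$ with $n$ rows, $P$ with $n_1$ rows, $W_1,\dots,W_m$ with $n_2$ rows, and $Q$ with $n_3$ rows.

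Set $\mu_0=\lambda_0=0$ and $\mu_1=1$. For $l\ge1$, set $\lambda_l=\lambda(\mu_l)$ and $\mu_{l+1}=\sigma(\mu_l)$. Define
$$C_l=\{c\in\mathbb R^N\mid|c|_1\le R^{\lambda_l},\ |c|_\infty\le R^{\lambda_l-\mu_l}\},$$
$$E_0c=(Pc,W_1c,Qc),\qquad E_lc=(Pc,W_lc,0)\quad(1\le l\le m).$$
The two unit balls are
$$B_X=\operatorname{conv}\{\pm x_j\},\qquad B_Y=\operatorname{conv}\Big(\bigcup_{l=0}^mE_lC_l\ \cup\ \{(z,0,0)\mid|z|\le R^{-\alpha}\}\Big).\tag{5}$$

Let $f$ be the support function of $B_Y$. It is the maximum of a Euclidean seminorm and $m+1$ LP-representable functions, so it has a conic quadratic representation of polynomial size. Let $U$ consist of the nonnegative vectors of the form $(1+x_j^\top\xi,\,1-x_j^\top\xi)_{j\le N}$ with $\xi\in\mathbb R^n$. Theorem 1 associates the spaces (5) with this pair.

**THEOREM 3.** *With probability tending to one as $n\to\infty$, $f$ is a norm on $\mathbb R^n$, $U$ is symmetric of dimension $n$ with $L=2n^3$, and*
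$$\Gamma(f,U)\le4\rho(X,Y)\le n^\gamma(\log n)^C$$
*for an absolute constant $C$.*

The proof is in Appendix C.

The weak distance between $X$ and $Y$ is at least the infimum of $\sum_k\|S_k\|\|T_k\|$ over all decompositions $I_X=\sum_kS_kT_k$ through $Y$. Taking traces shows that this is at least $n/\rho(X,Y)$.

**COROLLARY 1.** *For large $n$, $r(n,n)\le n^\gamma(\log n)^C$, and there are $n$-dimensional normed spaces at weak Banach–Mazur distance at least $n^{(23-\sqrt2)/34}(\log n)^{-C}$.*

Theorem 2 concerns (2) applied to (1) as written, with $U$ itself symmetric. It does not cover nonsymmetric lifts of $U$. It also needs the bound on $L$, so we do not determine the exponent of $r(n,n)$ over all normed spaces.

## Appendix A: Known Tools

Facts 1 and 2 are in Pisier (1989). For Facts 3 and 4, see Ledoux and Talagrand (1991).

1. **John's theorem.** A $k$-dimensional normed space has coordinates in which $|\cdot|\le\|\cdot\|$, together with a finitely supported random vector $x$ satisfying $|x|=\|x\|=\|x\|_*=1$ and $\mathbb Exx^\top=I/k$.

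2. **Pisier's inequality.** If $\dim Y=p$ and $h_i\in Y^*$, there are $y_i\in Y$ with $\|\sum_i g_iy_i\|_{L^2}\le1$ and $\mathbb E\|\sum_i g_ih_i\|_*\le C\log(2p)\sum_i h_i(y_i)$.

3. **Symmetrization and contraction.** For independent processes $Z_i(y)$,
$$\mathbb E\sup_y\sum_i(Z_i-\mathbb EZ_i)\le2\,\mathbb E\sup_y\sum_i\varepsilon_iZ_i,$$
$$\Big\|\sup_y\sum_i|Z_i|\Big\|_{L^2}\le\sup_y\sum_i\mathbb E|Z_i|+4\Big\|\sup_y\Big|\sum_i\varepsilon_iZ_i\Big|\Big\|_{L^2}.$$
Applying 1-Lipschitz functions to the $Z_i$ does not increase $\mathbb E\sup_y\sum_i\varepsilon_iZ_i$. This expectation is at most $\sqrt{\pi/2}$ times its Gaussian counterpart.

4. **Moments and maxima.** The first, second and fourth moment norms of a vector-valued Gaussian or sign sum agree up to absolute constants. For $N$ centered Gaussian vectors of $L^2$ norm at most 1, the maximum of their norms has $L^2$ norm $O(\sqrt{\log2N})$. If each of $N$ real random variables is a sum of independent centered terms bounded by $a$, with total variance at most $a^2$, then their maximum absolute value has $L^2$ norm $O(a\log2N)$ (Bernstein's inequality).

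5. **Restricted isometry** (Baraniuk et al. 2008). For $N\ge k$, with probability at least $1-2e^{-ck}$ a $k\times N$ sign matrix $\Phi$ satisfies $|z|/2\le|\Phi z|\le2|z|$ for all $z$ with at most $ck/\log N$ nonzero entries, where $c>0$ is absolute.

## Appendix B: Proofs for the Lower Bound

Let $X$ and $Y$ be as in Theorem 2, and write $\rho=\rho(X,Y)$. Draw functionals $h_1,\dots,h_n$ independently from the distribution of Fact 1 for $Y$. Then $\mathbb Eh_i(y)^2\le1/n$ on $B_Y$. For $J\subseteq[n]$, put
$$h_J(y)=(h_i(y))_{i\in J},\qquad w(J)=\mathbb E_g\Big\|\sum_{i\in J}g_ih_i\Big\|_*.$$
The function $w$ is monotone and subadditive, and $\sqrt{2/\pi}\le w(J)\le\sqrt{|J|}$ for nonempty $J$.

**LEMMA 1.** *For any realization of the $h_i$, let $J_1,\dots,J_K$ be disjoint sets with union $J$, where $K\le R$. Then*
$$\frac1K\sum_kw(J_k)\lesssim\rho\Big(\frac{w(J)}R+\frac1K\sup_{y\in B_Y}\sum_k|h_{J_k}(y)|\Big).$$

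*Proof.* Fact 2 gives linear maps $u_k:\mathbb R^{J_k}\to Y$ with $\|u_kg\|_{L^2}\le1$ and $w(J_k)\lesssim\operatorname{tr}(h_{J_k}u_k)$. Let $s=\lfloor n/K^2\rfloor$. For $k\le K$ and $t\le s$, take independent Gaussian vectors $g_{kt}\in\mathbb R^{J_k}$ and independent copies $x_{kt}$ of the vector of Fact 1 for $X$. Define
$$Tx=\sum_{k,t}\langle x_{kt},x\rangle u_kg_{kt},\qquad Sy=\sum_{k,t}\langle g_{kt},h_{J_k}(y)\rangle x_{kt}.$$
Cross terms have mean zero, so $\mathbb E\operatorname{tr}(ST)=s\sum_k\operatorname{tr}(h_{J_k}u_k)$. Facts 3 and 4 give
$$\|S\|_{L^2}\lesssim s\sup_{y\in B_Y}\sum_k|h_{J_k}(y)|+\sqrt s\,w(J).$$

For a vertex $x$ of $B_X$, let $a_k=(\sum_t\langle x_{kt},x\rangle^2)^{1/2}$. Each squared term is at most 1 and has mean at most $1/n$. From $e^a\le a+e^{a^2}$ we get
$$\mathbb Ee^{a_k}\le1/K+e^{(e-1)/K^2}\le e^{e/K}.$$
Thus $\mathbb E\exp(\sum_ka_k)\le e^e$, and the maximum of $\sum_ka_k$ over the at most $2L$ vertices has $L^2$ norm $\lesssim1$.

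Given the $x_{kt}$, we have $Tx=\sum_ka_ku_kg_{k,x}$, where each $g_{k,x}$ is standard Gaussian. Fact 4 therefore gives $\|T\|_{L^2}\lesssim1$. Now use $\mathbb E\operatorname{tr}(ST)\le\rho\|S\|_{L^2}\|T\|_{L^2}$, divide by $sK$, and note that $K\sqrt s\ge R/\sqrt2$. □

**LEMMA 2.** *For large $n$, there is a realization of the $h_i$ such that, for every interval $I\subseteq[n]$ and every $J\subseteq I$,*
$$\sup_{y\in B_Y}\sum_{i\in J}|h_i(y)|\lesssim\sqrt{|J||I|/n}+w(J).$$

*Proof.* Let $\eta\in[1/(2n),1]$ be a power of 2 and let $J'\subseteq[n]$. Choose $y(J',\eta)\in B_Y$, depending only on $(h_i)_{i\in J'}$, with $|h_i(y(J',\eta))|\ge\eta$ for all $i\in J'$. Take zero if there is no such point.

The number $Z$ of indices $i\in I\setminus J'$ with $|h_i(y(J',\eta))|>\eta/2$ is conditionally binomial, with mean at most $4|I|/(n\eta^2)$. By Markov's inequality for $e^Z$, the bound
$$Z\le8|I|/(n\eta^2)+5(|J'|+1)\log n\tag{6}$$
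fails with probability at most $n^{-5|J'|-5}$. A union bound gives a realization for which (6) holds for all $I$, $J'$ and $\eta$. Fix it.

First suppose that $J\subseteq I$ is nonempty and some $y\in B_Y$ has $|h_i(y)|\ge\eta$ throughout $J$. Let $\phi(t)$ equal 1 for $|t|\le\eta/2$, equal 0 for $|t|\ge\eta$, and be linear in between. Form $J'\subseteq J$ using independent indicators $\chi_i$ of mean $q=1/(20\log n)$, and put $y'=y(J',\eta)$. Since $\phi(h_i(y'))=0$ on $J'$, Fact 3 gives
$$q\,\mathbb E\sum_{i\in J}\phi(h_i(y'))\le\mathbb E\sup_{z\in B_Y}\sum_{i\in J}(q-\chi_i)\phi(h_i(z))\le6w(J)/\eta.$$
The sum on the left is at least $|J|-|J'|-Z$. By (6),
$$|J|/2\le8|I|/(n\eta^2)+5\log n+6w(J)/(q\eta).$$
Hence either $\eta^2|J|\lesssim|I|/n$ or $\eta|J|\lesssim w(J)$. In both cases $\eta|J|\lesssim\sqrt{|J||I|/n}+w(J)$.

For general $J$ and $y$, apply this bound to the dyadic level sets of $|h_i(y)|$. Entries below $1/n$ contribute at most 1 in total. □

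*Proof of Theorem 2.* Suppose that $\rho\le R^{1-\alpha-\delta}$ along a subsequence, for some $\delta>0$. Fix realizations as in Lemma 2. By the assumption on $\log(Lp)$, all factors hidden by $\lesssim$ are $R^{o(1)}$.

The *span* of $J$ is the size of the shortest interval containing it. For $0<\kappa\le2$ and $0\le\mu\le2$, let $\psi_\kappa(\mu)$ be the infimum of all $\psi$ with the following property: for large $n$ in the subsequence, one can delete $o(n)$ indices so that every remaining set $J$ of size at most $R^\mu$ and span at most $R^\kappa$ has $w(J)\le R^\psi$.

This function is nondecreasing in $\kappa$ and $\mu$, and $0\le\psi_\kappa(\mu)\le\mu/2$. By subadditivity of $w$, it is 1-Lipschitz in $\mu$.

*Step 1: a functional inequality.* We claim that, for $0\le\beta\le1$ and $\mu+\beta\le\kappa$,
$$\psi_\kappa(\mu)+\delta\le\max\Big\{\psi_\kappa(\mu+\beta)-\alpha,\ 1-\alpha-\frac\beta2+\omega\Big\},\tag{7}$$
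where
$$\omega=\max\Big\{\frac\kappa2-1,\ \max_{\beta\le\nu\le\mu+\beta}\Big(\psi_\kappa(\nu)-\frac\nu2\Big)\Big\}\le0.$$

By continuity we may assume $\mu+\beta<\kappa$. Cover $[n]$ by $O(n/R^\kappa)$ intervals of size at most $4R^\kappa$, so that every set of span at most $R^\kappa$ lies in one of them. Fix $t>0$. Using a finite grid of values $\nu$ and subadditivity, delete $o(n)$ indices so that $w(J)\le R^{\psi_\kappa(\nu)+t}$ for every $\nu\in[0,2]$ and every remaining $J$ of size at most $R^\nu$ inside one interval.

Let $\psi$ be the right side of (7) plus $2t-\delta$. In each interval, choose a maximal family of disjoint remaining sets with size at most $R^\mu$ and $w>R^\psi$.

Suppose that some family contains $K=\lfloor R^\beta\rfloor$ sets $J_1,\dots,J_K$. For $y\in B_Y$, sort the values $|h_i(y)|$ on their union as $a_1\ge a_2\ge\cdots$. Lemma 2 gives $a_1+\dots+a_j\lesssim\sqrt jR^{\omega+t}$ for $j\ge K$. Therefore
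$$\sum_k|h_{J_k}(y)|\le\sum_{j\le K}a_j+\sqrt K\Big(\sum_{j>K}a_j^2\Big)^{1/2}\lesssim\sqrt KR^{\omega+t}.$$
Lemma 1 now gives $R^\psi\lesssim R^{\psi-t}$, which is false for large $n$.

Thus every family has fewer than $K$ members. Deleting all these sets removes $O(nR^{\mu+\beta-\kappa})=o(n)$ indices. By maximality, $\psi_\kappa(\mu)\le\psi$. Letting $t\downarrow0$ proves (7).

*Step 2: bounds for $\kappa=2$.* Taking $\mu=2$ and $\beta=0$ in (7) gives $\psi_2(2)\le1-\alpha$. Taking $\beta=2-\mu$ then gives
$$\psi_2(\mu)\le\mu/2-\alpha\qquad(2-2\alpha\le\mu\le2).\tag{8}$$
For $2\alpha\le\mu\le2-2\alpha$, take $\beta=1+\alpha-\mu/2$. Then (8) applies at $\mu+\beta$, and (7) gives $\psi_2(\mu)\le\mu/4+(1-3\alpha)/2$. Together with (8), this yields
$$\psi_2(\nu)-\nu/2\le(1-3\alpha)/2-\beta/4\qquad(2\alpha\le\beta\le1,\ \beta\le\nu\le2).\tag{9}$$

*Step 3: bounds for $\kappa=6\alpha$.* For $1\le\mu\le2-2\alpha$, take
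$$\beta=\max\{2\alpha,\ (6-2\alpha-2\mu)/5\},\qquad\kappa=\mu+\beta\in[6\alpha,2].$$
By (8) and (9), the right side of (7) is at most the largest of
$$(\mu+\beta)/2-2\alpha,\qquad\mu/2-\alpha,\qquad3/2-5\alpha/2-3\beta/4.$$
Our choice of $\beta$ makes the first number the largest. Moreover, $\beta=2\alpha$ for $\mu\ge3-6\alpha$, and always $\beta/2-2\alpha\le(2-11\alpha)/5\le3\alpha-1$, because $\alpha\ge7/26$.

Write $\Psi=\psi_{6\alpha}$. Using (8) for the remaining values of $\mu$, we obtain
$$\Psi(\mu)\le\mu/2-\alpha\quad(3-6\alpha\le\mu\le2),\qquad\Psi(\mu)-\mu/2\le3\alpha-1\quad(1\le\mu\le2).\tag{10}$$

*Step 4: comparison with $\lambda$.* Let $\Delta=\max_{\mathcal M}(\Psi-\lambda)$. For $\mu\in\mathcal M$, apply (7) with $\kappa=6\alpha$ and $\beta=\sigma(\mu)$. By (4),
$$3-6\alpha\le20\alpha-4\le\mu+\beta\le6\alpha.$$
By (10), the first term of (7) is therefore at most $\lambda(\mu)$.

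Since $\lambda(\nu)-\nu/2$ is decreasing, (10) also gives $\omega\le\max\{3\alpha-1,\ \lambda(\beta)-\beta/2+\Delta\}$. By (3) and (4), the second term of (7) is at most
$$\max\{\mu/2-\lambda(\mu),\ \lambda(\mu)+\Delta\}\le\lambda(\mu)+\max\{0,\Delta\}.$$
Thus $\Delta+\delta\le\max\{0,\Delta\}$, which forces $\Delta<0$. In particular, $\psi_1(1)\le\Psi(1)<\alpha$.

Finally, (7) with $\mu=0$ and $\beta=\kappa=1$ gives $\delta\le\psi_1(1)-\alpha$. This is a contradiction. □

## Appendix C: Proofs for the Example

Let $X$ and $Y$ be given by (5). For a linear map $G$ from $\mathbb R^k$ into a normed space, put $\ell(G)=\|G\varepsilon\|_{L^2}$. Write $S=[S_1\ S_2\ S_3]$ and $T=(T_1,T_2,T_3)$ according to the three blocks of $Y$.

**LEMMA 3.** *With probability tending to one, both balls in (5) are full-dimensional and the following hold.*

(a) *If $\Phi$ is one of $[x_1\cdots x_N]$, $P$, $[W_1\cdots W_m]$, $Q$, and has $k$ rows, then for all $c$,*
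$$|\Phi c|\lesssim|c|+|c|_1/\sqrt k,\qquad|c|\lesssim|\Phi c|+|c|_1/\sqrt k.\tag{11}$$

(b) *$|\langle x_j,x_{j'}\rangle|\lesssim1/R$ for $j\ne j'$.*

(c) *All contractions $T:X\to Y$ and $S:Y\to X$ satisfy*
$$\ell(T)\lesssim R,\qquad\ell(S_k)\lesssim\sqrt{n_k}\quad(k=1,2,3),\qquad\|S_1\|_F\lesssim R^\alpha.$$

*Proof.* With probability tending to one, $n^3$ random sign vectors span $\mathbb R^n$. This applies to the $x_j$ and to the columns of $E_0$.

For (a), sort the entries of $c$ by absolute value and split them into groups of the size $s$ allowed by Fact 5. The Euclidean norms of the groups after the first sum to at most $|c|_1/\sqrt s$, and both inequalities follow. Part (b) is Hoeffding's inequality with a union bound.

For (c), fix an $n$-dimensional normed space $Z$ and take independent sign vectors $\varepsilon_1,\dots,\varepsilon_N\in\mathbb R^n$. By Fact 4 and the Paley–Zygmund inequality, a fixed $G:\mathbb R^n\to Z$ with $\ell(G)=1$ has $\max_i\|G\varepsilon_i\|\ge1/2$, except with probability $e^{-\Omega(N)}$. The unit sphere of $\ell$ has a $1/(4n)$-net of size at most $(1+8n)^{n^2}$, and $\|G\varepsilon\|\le n\ell(G)$ always. Hence, with probability tending to one uniformly in $Z$,
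$$\ell(G)\le4\max_i\|G\varepsilon_i\|\quad\text{for all }G.$$

Apply this with $Z=Y$ to the vectors $Rx_j$, and with $Z=X$ to the blockwise rescaled columns of $E_0$. In each case the vectors are independent of $Z$. This gives the bounds on $\ell$. Finally, $\|S_1z\|\le R^\alpha|z|$ implies $|S_1^\top\varepsilon|\le R^\alpha\max_j|\langle\varepsilon,x_j\rangle|$. Taking $L^2$ norms bounds $\|S_1\|_F$. □

Fix such a realization. Applying (11) to $c=M\varepsilon$ and taking $L^2$ norms gives its *matrix form*, in which $|\cdot|$ becomes $\|\cdot\|_F$ and $|c|_1$ becomes the sum of the row norms of $M$. Also, choosing signs in (11) gives
$$\sum_j|c_j||\langle t,x_j\rangle|\lesssim|t|\,(|c|+|c|_1/R)\qquad(t\in\mathbb R^n,\ c\in\mathbb R^N).\tag{12}$$

**LEMMA 4.** *Let $G:\mathbb R^k\to X$ be linear, and let $\xi$ be a finitely supported random vector with $\mathbb E\xi\xi^\top=\theta I$. There are $a_j\in\mathbb R^k$ with $G=\sum_jx_ja_j^\top$ such that, for all $c_1,\dots,c_N\in\mathbb R^k$,*
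$$\sum_j\langle a_j,c_j\rangle\le\theta^{-1}\|G\xi\|_{L^2}\Big\|\max_j|\langle\xi,c_j\rangle|\Big\|_{L^2}.\tag{13}$$
*For $\xi=\varepsilon$ we call $(a_j)$ the standard lift of $G$. It satisfies*
$$\sum_j|a_j|\lesssim\ell(G),\qquad\sum_j\Lambda_j|a_j|\lesssim\ell(G)+R\|G\|_F\tag{14}$$
*whenever, for every $s$, the $s$-th largest of the numbers $\Lambda_j\ge0$ is $\lesssim1+R/\sqrt s$.*

*Proof.* Write $G\xi=\sum_j\pi_j(\xi)x_j$ with $\sum_j|\pi_j(\xi)|=\|G\xi\|$, and set $a_j=\theta^{-1}\mathbb E[\pi_j(\xi)\xi]$. This represents $G$, and Cauchy–Schwarz gives (13).

For $\xi=\varepsilon$, taking unit vectors $c_j$ and using Fact 4 gives the first bound in (14). The matrix form of (11) then gives $(\sum_j|a_j|^2)^{1/2}\lesssim\|G\|_F+\ell(G)/R$. The second bound follows by Cauchy–Schwarz. □

We will use repeatedly that $\operatorname{tr}(GM)=\sum_j\langle a_j,Mx_j\rangle$. In particular,
$$\operatorname{tr}(GM)\lesssim\ell(G)\max_j|Mx_j|.\tag{15}$$

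*Proof of Theorem 3.* Let $T:X\to Y$ and $S:Y\to X$ be contractions. We show that $\operatorname{tr}(ST)\lesssim R^{1-\alpha}$.

*Step 1: a linear decomposition of $T$.* For each sign vector $\varepsilon$, write $T\varepsilon=\sum_lE_lc_l(\varepsilon)+(z(\varepsilon),0,0)$ with $c_l(\varepsilon)\in\|T\varepsilon\|C_l$. Setting $M_l=\mathbb E[c_l(\varepsilon)\varepsilon^\top]$ and $H=\mathbb E[z(\varepsilon)\varepsilon^\top]$ gives
$$T=\sum_{l=0}^mE_lM_l+(H,0,0).\tag{16}$$
Let $t_{li}$ be the $i$-th row of $M_l$. Pair each row with a unit vector in its direction, and use $\ell(T)\lesssim R$ and Fact 4. This gives
$$\sum_i|t_{li}|\lesssim R^{1+\lambda_l},\qquad\max_i|t_{li}|\lesssim R^{1+\lambda_l-\mu_l}.\tag{17}$$

Since $Tx_j\in B_Y$, we can also write $Tx_j=\sum_lE_lc_{lj}+(z_j,0,0)$ with $c_{lj}\in C_l$ and $|z_j|\le R^{-\alpha}$. Put
$$e_{lj}=M_lx_j-c_{lj},\qquad\Lambda_j=1+\sum_lR^{-\lambda_l}|M_lx_j|_1.$$
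Then $|e_{lj}|_1\le R^{\lambda_l}\Lambda_j$. By (12) and (17), any $s$ of the $\Lambda_j$ sum to $\lesssim s+R\sqrt s$, so (14) applies to them.

We can also arrange that $\max_j\Lambda_j\lesssim\sqrt R$. Let $J$ index the $\lceil R\rceil$ largest $\Lambda_j$. Replace $M_l$ by $M_l-\sum_{j\in J}e_{lj}x_j^\top$ and $H$ by $H-\sum_{j\in J}(Hx_j-z_j)x_j^\top$. This preserves (16). It preserves (17), because the new $M_l$ equals
$$M_l\Big(I-\sum_{j\in J}x_jx_j^\top\Big)+\sum_{j\in J}c_{lj}x_j^\top,$$
and the matrix in parentheses has spectral norm $\lesssim1$ by (11). The new error is
$$\mathbf 1_{j\notin J}\,e_{lj}-\sum_{j'\in J\setminus\{j\}}\langle x_{j'},x_j\rangle e_{lj'},$$
whose $\ell_1$ norm is $\lesssim R^{\lambda_l}\sqrt R$ by Lemma 3(b). From now on, $M_l$, $H$, $t_{li}$, $e_{lj}$ and $\Lambda_j$ refer to the new decomposition.

*Step 2: the errors are small.* Comparing the last two blocks of the two expressions for $Tx_j$ gives
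$$Qe_{0j}=0,\qquad W_1(e_{0j}+e_{1j})+\sum_{l\ge2}W_le_{lj}=0.$$
By (11) and $\lambda_l\le\alpha<1/3$,
$$|e_{0j}|\lesssim\Lambda_jR^{\alpha-1}\lesssim R^{\alpha-1/2},\qquad|e_{lj}|\lesssim\Lambda_jR^{-2\alpha}\quad(0\le l\le m).\tag{18}$$

*Step 3: splitting the trace.* By (16),
$$\operatorname{tr}(ST)=\operatorname{tr}(S_3T_3)+\operatorname{tr}\big(S_2(T_2-W_1M_0)\big)+\operatorname{tr}(S_1H)+\operatorname{tr}(SE_1M_0)+\sum_{l=1}^m\operatorname{tr}(S_1PM_l).$$
Each of the first three terms is $\lesssim R^{1-\alpha}$:

- We have $|T_3x_j|=|Qc_{0j}|\le1$. Use (15).
- The vector $(T_2-W_1M_0)x_j=\sum_{l\ge1}W_lc_{lj}-W_1e_{0j}$ has length $\lesssim R^{1-4\alpha}$, by (4), (11), (18) and $|c_{lj}|\le R^{\lambda_l-\mu_l/2}$. Use (15).
- The vector $Hx_j=z_j-P\sum_le_{lj}$ has length $\lesssim R^{-\alpha}+\Lambda_jR^{-2\alpha}$. Use (14) for $S_1$.

Let $K_0=n_3$ and, for $l\ge1$, let $K_l=\lceil R^{\mu_l+\mu_{l+1}}\rceil=\lceil R^{2\lambda_l+4\alpha}\rceil\le n_2$. Write $M_l=M_l'+M_l''$, where $M_l'$ keeps the $K_l$ longest rows. By (17),
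$$\|M_l''\|_F\lesssim R^{1+\lambda_l}/\sqrt{K_l}\le R^{1-2\alpha}.$$
The matrix form of (11) gives the same bound for $PM_l''$. Since $\|S_1\|_F\lesssim R^\alpha$, we get $\operatorname{tr}(S_1PM_l'')\lesssim R^{1-\alpha}$ for all $l\ge0$.

*Step 4: level zero.* The entries of $v=M_0''x_j$ are $\lesssim R/n_3$. Hence
$$|v|^2=\langle v,c_{0j}+e_{0j}\rangle\lesssim R/n_3+|v|R^{\alpha-1/2},$$
so $|v|\lesssim R^{\alpha-1/2}$. Also $|v|_1\lesssim\sqrt R$. Thus $|W_1v|\lesssim R^{1-4\alpha}$, and (15) gives $\operatorname{tr}(S_2W_1M_0'')\lesssim R^{1-\alpha}$. With Step 3, this bounds $\operatorname{tr}(SE_1M_0'')$.

For the rows kept in $M_0'$, set $\theta_i=\min\{1,|t_{0i}|+R/n_3\}$, so that $\sum_i\theta_i\lesssim R$. Independently on these rows, let $\xi_i$ take each value $\pm1$ with probability $\theta_i/2$, and zero otherwise. Set $\xi_i=0$ on all other rows, and put $F=\sum_i\xi_it_{0i}/\theta_i$, summing over kept rows. Then
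$$\operatorname{tr}(SE_1M_0')=\mathbb E\langle F,SE_1\xi\rangle\le\Big\|\max_j|\langle F,x_j\rangle|\Big\|_{L^2}\|SE_1\xi\|_{L^2}.$$
The last factor is $\lesssim R^{1-\alpha}$, because $\|E_1\xi\|\le R^{-\alpha}\max\{R,|\xi|_1\}$.

For the other factor, let $v=M_0'x_j$. We have $|v_i|\le|t_{0i}|$ and $|v_i|\le1+|e_{0j}|\lesssim1$, so $|v_i|/\theta_i\lesssim1$. The variance $s^2=\sum_iv_i^2/\theta_i$ of $\langle F,x_j\rangle$ satisfies
$$s^2=\sum_i\frac{v_i}{\theta_i}(c_{0j}+e_{0j})_i\lesssim1+s|e_{0j}|\sqrt{n_3/R}\lesssim1+s.$$
So $s\lesssim1$, and the factor is $\lesssim1$ by Fact 4.

*Step 5: the other levels.* Fix $1\le l\le m$. Group the rows of $M_l'$ dyadically by their rank in length. By (17), each of the $O(\log n)$ groups $I$ has $|t_{li}|\lesssim R^{1+\lambda_l}/|I|$ for $i\in I$.

Fix a group. Let $M$ consist of its rows, and let $G$ be the restriction of $S_1P$ to $\mathbb R^I$. It suffices to show $\operatorname{tr}(GM)\lesssim R^{1-\alpha}$. Since $|I|\le n_2\le n_1$, the restrictions of $P$ and of every $W_k$ to $\mathbb R^I$ have spectral norm $\lesssim1$. Hence
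$$\|G\|_F\lesssim R^\alpha,\qquad\ell(G)\le R^\alpha\sqrt{|I|}.\tag{19}$$

We use two lifts of $G$. Let $(a_j)$ be the standard lift. Let $(a_j')$ come from Lemma 4 with independent symmetric $\xi_i\in\{0,\pm1\}$, $i\in I$, each nonzero with probability $\theta=R^{-\mu_l}$. We have
$$G\xi=SE_{l+1}\xi-S_2W_{l+1}\xi.$$
Here we set $W_{m+1}=W_m$ and $E_{m+1}=E_m$. This loses only a factor 2, since $|\mu_{m+1}-\mu_m|\le(\sqrt2-1)^{m-1}$ implies $C_{m+1}\subseteq2C_m$ for large $n$.

As $\theta|I|\le2R^{\mu_{l+1}}$, identity (3) gives
$$\|SE_{l+1}\xi\|_{L^2}\lesssim R^{\mu_{l+1}-\lambda_{l+1}}=R^{1-\alpha-\lambda_l}.$$
If $(b_j)$ is the standard lift of $S_2$, then (4) gives
$$\|S_2W_{l+1}\xi\|_{L^2}\le\sum_j\|\langle b_j,W_{l+1}\xi\rangle\|_{L^2}\lesssim\sqrt{\theta n_2}\lesssim R^{1-\alpha-\lambda_l}.$$
For $c\in C_l$, both the terms and the standard deviation of $\langle\xi,c\rangle$ are at most $R^{\lambda_l-\mu_l}$. Therefore (13) and Fact 4 give
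$$\sum_j\max_{c\in C_l}\langle a_j',c\rangle\lesssim R^{1-\alpha}.\tag{20}$$

Restrict $c_{lj}$ to $I$ and truncate its $i$-th entry to absolute value at most $|\langle t_{li},x_j\rangle|$. The resulting vector $c_j$ lies in $C_l$, and $|Mx_j-c_j|\le|e_{lj}|$. Write
$$\operatorname{tr}(GM)=\sum_j\langle a_j,Mx_j-c_j\rangle+\sum_j\langle a_j',c_j\rangle+\sum_j\langle a_j-a_j',c_j\rangle.$$
The first sum is $\lesssim R^{1-\alpha}$ by (14), (18) and (19). So is the second, by (20).

For the third sum, put $\Delta_i=(a_{ji}-a_{ji}')_{j\le N}$ for $i\in I$. Both lifts represent $G$, so $\Delta_i$ lies in the kernel of $[x_1\cdots x_N]$. By (11), $|\Delta_i|\lesssim|\Delta_i|_1/R$. The truncation and (12) then give
$$\sum_j\langle a_j-a_j',c_j\rangle\lesssim\sum_{i\in I}\frac{|t_{li}|}R|\Delta_i|_1\le\sum_j\sum_{i\in I}\frac{|t_{li}|}R\big(|a_{ji}|+|a_{ji}'|\big).$$
By (17), the vector $(|t_{li}|/R)_{i\in I}$ lies in $C_l$ up to a logarithmic factor. As $C_l$ is invariant under sign changes, (20) bounds the part involving $a'$. The same vector has length $\lesssim R^{\lambda_l}/\sqrt{|I|}$, so by (14) and (19) the part involving $a$ is $\lesssim R^{\lambda_l+\alpha}\le R^{1-\alpha}$.

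Summing over the $O(\log^2n)$ pairs of a level and a group gives $\rho(X,Y)\lesssim R^{1-\alpha}=n^\gamma$. Theorem 1 completes the proof. □

## References

Aubrun G, Lami L, Palazuelos C, Szarek SJ, Winter A (2020) Universal gaps for XOR games from estimates on tensor norm ratios. *Communications in Mathematical Physics* 375:679–724.

Baraniuk R, Davenport M, DeVore R, Wakin M (2008) A simple proof of the restricted isometry property for random matrices. *Constructive Approximation* 28(3):253–263.

Bertsimas D, Sim M (2006) Tractable approximations to robust conic optimization problems. *Mathematical Programming* 107(1-2):5–36.

Figiel T, Johnson WB (1980) Large subspaces of $\ell_\infty^n$ and estimates of the Gordon–Lewis constant. *Israel Journal of Mathematics* 37:92–112.

Gluskin ED (1981) Diameter of the Minkowski compactum is approximately equal to $n$. *Functional Analysis and Its Applications* 15:57–58.

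Gorissen BL, den Hertog D (2013) Robust counterparts of inequalities containing sums of maxima of linear functions. *European Journal of Operational Research* 227(1):30–43.

Kashin BS (1977) Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya* 11:317–333.

Lassak M, Szarek SJ (2026) Banach–Mazur distance and related methods of comparing convex bodies. arXiv:2611.21947.

Leclère V (2026) When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389.

Ledoux M, Talagrand M (1991) *Probability in Banach Spaces* (Springer).

Littlestone N, Warmuth MK (1986) Relating data compression and learnability. Technical report, University of California, Santa Cruz.

Núñez-Alarcón D, Pellegrino D, Santos J (2026) The phase diagram of injective-to-projective tensor distortion. arXiv:2609.04469.

Pisier G (1989) *The Volume of Convex Bodies and Banach Space Geometry* (Cambridge University Press).

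Roos E, Ben-Tal A, de Ruiter FJCT, den Hertog D, Zhen J. Tractable approximation of hard uncertain optimization problems. Manuscript.

Rudelson M (1995) Estimates of the weak distance between finite-dimensional Banach spaces. *Israel Journal of Mathematics* 89:189–204.

Tomczak-Jaegermann N (1984) The weak distance between finite-dimensional Banach spaces. *Mathematische Nachrichten* 119:291–307.

Weak Banach Mazur distance estimates of finite dimensional Banach spaces (2026). Preprint, arXiv:2612.29729.

Zhen J, de Ruiter FJCT, Roos E, den Hertog D (2022) Robust optimization for models with uncertain second-order cone and semidefinite programming constraints. *INFORMS Journal on Computing* 34(1):196–210.
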